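# The Price of Geometry in Multi-Objective Competitive RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly plays an unknown Markov game with vector rewards. It wants its average return to lie near a convex target set, with distance measured in a given norm. We determine how the cost of learning depends on that norm.

Consider $S$ states, $A$ and $B$ actions, horizon $H$ and $K$ episodes. For $\ell_p^d$ with $1\le p\le2$, $B\lesssim d\lesssim S$ and large $K$, the minimax regret is
$$\Big(1+\big(d^{2/p-1}/B\big)^{(2-p)/4}\Big)\sqrt{SABK},$$
up to logarithms and a horizon factor between $H^{3/2}$ and $H^2$. For $p\ge2$ the dimension costs only logarithms.

The upper bound comes from an algorithm that works in every norm, and it shows that $\ell_1$ is the hardest case. Thus the worst-case price of dimension is $d^{1/4}$. When the dimension is unrestricted, the regret grows as $S^{3/4}$.

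## 1 Introduction

Does it matter, for learning, how an agent measures its failure to meet several objectives? Blackwell's theorem says which convex sets can be approached in a repeated game, and the answer is the same in every norm. Applications do not all use the same norm, however. The largest constraint violation is an $\ell_\infty$ distance. The total violation is an $\ell_1$ distance, and so is the error in matching a visitation distribution.

Yu, Tian, Zhang and Sra (2021) brought approachability to Markov games with unknown transitions. For rewards in the Euclidean unit ball, their regret bound is $\tilde O(\sqrt{\min\{d,S\}H^4SABK})$. They asked for the correct dependence on $d$, and whether provably efficient learning is possible in other geometries.

The factor $\sqrt{\min\{d,S\}}$ has a simple source. Each episode scalarizes the game along a direction $\theta$, and the adversary can steer $\theta$ towards the agent's estimation errors. Confidence intervals that hold for all directions pay this factor. One might expect it to be either necessary or entirely removable. We show that for general norms it is neither.

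| Norm | Yu et al. (2021) | Upper bound (this work) | Lower bound (this work) |
|---|---|---|---|
| $\ell_2^d$ | $\sqrt d$ | $1$ | $1$ |
| $\ell_p^d$, $p>2$ | – | $1$ | $1$ |
| $\ell_p^d$, $1\le p<2$ | – | $d^{(2-p)^2/(4p)}$ | $d^{(2-p)^2/(4p)}$ |
| worst norm on $\mathbb R^d$ | – | $d^{1/4}$ | $d^{1/4}$ |
| worst norm, any dimension | – | $S^{1/4}$ | $S^{1/4}$ |

*Table 1. The factor multiplying $\sqrt{SK}$ in the regret, for fixed $A,B\ge2$ and large $K$. Logarithms and powers of $H$ are omitted. The first four rows take $d\lesssim S$.*

**Summary of our contributions.**

- We give an algorithm for approachability in an arbitrary norm (Theorem 2). Its dual update earns a credit whenever the direction moves, and this credit pays for overfitting. Its planner uses narrow confidence intervals and audits them with fresh samples when optimism visibly fails.
- We prove a lower bound for every $\ell_p$ norm (Theorem 4). It matches the upper bound in $S,A,B,K$ and $d$ simultaneously, up to logarithms, in the range stated there. A factor $\sqrt H$ remains.
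- It follows that learning with many objectives against an opponent is polynomially harder in $S$ than learning with one. The exponent is $3/4$, against $1/2$ for scalar games.

### 1.1 Related Work

**Approachability in known games.** Abernethy et al. (2011) and Shimkin (2016) relate the problem of Blackwell (1956) to online optimization. Kwon (2021) and Dann et al. (2023) treat non-Euclidean distances. Our description of a norm by uniformly convex regularizers follows Pisier (1975) and Srebro et al. (2011). None of these works requires exploration.

**Learning in Markov games.** The closest work is Yu et al. (2021), whose alternation between a dual update and optimistic planning we keep. Miryoosefi and Jin (2022) reach Euclidean guarantees through reward-free exploration. For scalar rewards and observed opponent actions, regret $\tilde O(\mathrm{poly}(H)\sqrt{SABK})$ is attainable (Tian et al., 2021). Liu et al. (2026) treat unobserved opponent actions.

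**Single-agent problems.** Brantley et al. (2020) allow convex constraints, with regret linear in $S$. Wu et al. (2021) study adversarially chosen preference vectors, with a factor $\sqrt{\min\{d,S\}}$. For adversarial MDPs, $\sqrt S$ dependence was obtained by Tiapkin et al. (2025), and the minimax rate by Li and Tsuchiya (2026) and Zhang (2026). There the comparator is one fixed policy. In a game it is the minimax policy for the current direction, which keeps changing.

**Adaptive data analysis.** Our trackers follow the update-on-error principle of Hardt and Rothblum (2010). Controlling overfitting by description length is due to Dwork et al. (2015), among others. Doubling batches, combined with a union bound over their possible orders, appear in Zhang et al. (2024). The lower bound uses the tree and waiting states of Domingues et al. (2021), and an opponent who reveals information as a martingale, as in Aumann and Maschler (1995).

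## 2 Background and Problem Setup

### 2.1 Vector-valued Markov Games

**Model.** Call a tuple $i=(h,s,a,b)$ a *row*. There are $N=HSAB$ rows. Row $i$ has an unknown next-state law $P_i$ and a known reward $\mathbf r_i\in\mathbb R^d$. We fix a norm $\|\cdot\|$ and assume $\|\mathbf r_i\|\le1$.

**Interaction protocol.** Each episode starts at $s_1$. At each step the players act simultaneously, and then both actions and the next state are observed. The adversary knows the game and may use the whole history. Write $\mathbf x^k$ for the sum of the rewards in episode $k$, and $\mathbf V^{\mu,\nu}$ for the expected return of a policy pair.

**Assumption 1 (Approachability).** The known target $\mathbb W$ is closed and convex. For every Markov policy $\nu$ of the adversary, some policy $\mu$ of the agent has $\mathbf V^{\mu,\nu}\in\mathbb W$.

For $K\ge2$, the regret is
$$\mathrm{Reg}(K)=K\cdot\mathbb E\,\mathrm{dist}_{\|\cdot\|}\Big(\frac1K\sum_{k=1}^K\mathbf x^k,\ \mathbb W\Big).$$

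We write $\iota=\log(2NK)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Scalar Reduction and the Geometry of the Norm

Let $\Theta$ be the unit ball of the dual norm, and put $|\theta|_r=\max_i|\theta\cdot\mathbf r_i|$. This seminorm is at most the dual norm. Let $V_h^\star(\theta)$ be the minimax value function for the scalar costs $\theta\cdot\mathbf r_i$. The agent is the minimizer.

For the upper bound we intersect $\mathbb W$ with $\sum_h\mathrm{conv}\{\mathbf r_i: i\text{ at step }h\}$. This preserves Assumption 1 and can only increase distances. Applying the assumption to the adversary's optimal policy for $\theta$ gives
$$V_1^\star(\theta)(s_1)\le\max_{\mathbf y\in\mathbb W}\theta\cdot\mathbf y.\tag{2.1}$$

**Profiles.** A function $m:(0,1]\to[1,\infty)$ is a *profile* if, for each $\alpha$, there is a continuous convex $\psi_\alpha:\Theta\to[0,m(\alpha)]$ with
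$$\psi_\alpha(\theta)+\psi_\alpha(\theta')-2\psi_\alpha\Big(\frac{\theta+\theta'}2\Big)\ge1\qquad\text{whenever }|\theta-\theta'|_r\ge\alpha/4.$$

The minimum of two profiles is a profile. The choice $\psi_\alpha(\theta)=32\alpha^{-2}\sum_i(\theta\cdot\mathbf r_i)^2$ gives the profile $32N/\alpha^2$, so we always assume $m(\alpha)\le32N/\alpha^2$.

Put $D=\sup_\alpha\alpha^2m(\alpha)\in[1,32N]$. For a tuning parameter $J\in[1,D]$, define
$$T^2=\sup_\alpha\alpha^2\min\{J,m(\alpha)\},\qquad \tau=T+\sqrt{\frac{D}{JB}}.\tag{2.2}$$

## 3 Audited Meta-algorithm

For large absolute constants $C_1,C_2,C_3$, chosen in this order, set
$$\beta_0=C_1H\sqrt{\iota\Big(1+\frac D{JB}\Big)},\qquad \beta_1=C_1H\sqrt{S\iota},\qquad \zeta=\frac H{\sqrt N},\qquad n_0=\lceil C_2N^4\iota\rceil,$$
$$\Lambda=C_3\big(\iota^3\tau\sqrt{H^4SABK}+\iota^4HN^5\big).$$

**Algorithm 1.** Start with $\mathbf Z=0$. In episode $k=1,\dots,K$:

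1. Run the dual update to get $\theta^k$. Choose $\mathbf y^k\in\arg\max_{\mathbf y\in\mathbb W}\theta^k\cdot\mathbf y$.
2. Run the planner to get values $Q^k,V^k$ and policies $\mu^k,\nu^k$.
3. If $V_1^k(s_1)>\theta^k\cdot\mathbf y^k$, raise an *alarm* and run the audit.
4. Play $\mu^k$, record the transitions, and add $\mathbf x^k-\mathbf y^k$ to $\mathbf Z$.

**Dual update.** Let $L=\lceil\log_2K\rceil$. For $\ell\in[L]$ put
$$\alpha_\ell=2^{-\ell},\qquad m_\ell=m(\alpha_\ell),\qquad \psi_\ell=\psi_{\alpha_\ell},\qquad w_\ell=\frac{2\Lambda}{\alpha_\ell m_\ell},\qquad \eta=\sqrt{\frac N{2HK}}.$$
We maintain vectors $\mathbf v_\ell$, initially zero. With a fixed tie-breaking rule, they determine
$$u_\ell\in\arg\max_{u\in\Theta}\Big\{u\cdot\mathbf v_\ell-\frac{\alpha_\ell}4\psi_\ell(u)\Big\},\tag{3.1}$$
$$\theta\in\arg\max_{\theta\in\Theta}\Big\{\theta\cdot\Big(\mathbf Z-\sum_\ell w_\ell\mathbf v_\ell\Big)-\sum_\ell\frac{w_\ell\alpha_\ell}4\psi_\ell(\theta)-\frac1{2\eta}\sum_i(\theta\cdot\mathbf r_i)^2\Big\}.\tag{3.2}$$

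While some level $\ell$, row $i$ and sign $\sigma$ satisfy $\sigma(\theta-u_\ell)\cdot\mathbf r_i>\alpha_\ell$, add $\sigma\mathbf r_i$ to $\mathbf v_\ell$ and recompute $u_\ell$ and $\theta$. We call this step a *message* of level $\ell$. The final $\theta$ is $\theta^k$.

Set $u_0=0$ and $\alpha_0=1$. Whenever the planner runs, the *trackers* $u_\ell$ satisfy
$$|\theta^k-u_\ell|_r\le\alpha_\ell,\qquad |u_\ell-u_{\ell-1}|_r\le3\alpha_\ell.\tag{3.3}$$

Let $M_\ell$ be the total number of messages of level $\ell$, with $M_0=0$, and let $X=\sum_{\ell\ge1}M_\ell/m_\ell$. The adversary can make $X$ large, but the next lemma shows that the agent is compensated when it does.

**Lemma 1 (Credit for movement).** The dual update terminates, and each $M_\ell$ is at most a fixed polynomial in $N$ and $K$. On every run,
$$\Big\|\sum_k(\mathbf x^k-\mathbf y^k)\Big\|+\Lambda X\le\sum_k\theta^k\cdot(\mathbf x^k-\mathbf y^k)+\Lambda L+\sqrt{2HNK}.$$

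**Planning.** Cut the visits to each row into consecutive batches of sizes $n_0,2n_0,4n_0,\dots$. A completed batch is a *cell* $c$. It has size $n_c$, empirical law $\hat P_c$ and true law $P_c$. The *current* cell of a row is its last completed batch.

Starting from $V^k_{H+1}=0$, a row $i$ at step $h$ with current cell $c$ gets
$$Q^k(i)=\max\Big\{-(H-h+1),\ \ \theta^k\cdot\mathbf r_i+\hat P_cV^k_{h+1}-\frac{\beta_0+\min\{\beta_1,U_c\}}{\sqrt{n_c}}\Big\},$$
where $U_c\ge0$ is defined below. A row without a cell gets the floor value $-(H-h+1)$. Rows above the floor are *active*.

At each state, $V^k_h(s)$ is the value of the matrix game $Q^k(h,s,\cdot,\cdot)$, and $\mu^k_h(s),\nu^k_h(s)$ are optimal strategies in it. The policy $\nu^k$ is internal to the algorithm.

**Audit.** Each cell has a list of functions, initially containing only $g_0=0$. At an alarm, do the following for every $(h,s,a)$.

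1. Draw one active row $(h,s,a,b)$ with probability proportional to $\nu^k_h(b\mid s)/\sqrt{n_c}$, where $c$ is that row's current cell. Skip $(h,s,a)$ if all these weights vanish.
2. *File* $V^k_{h+1}$ by appending it to the list of $c$.

Let $g_0,g_1,\dots$ be the list of a current cell $c$. Let $t_j$ be the number of samples of its row seen since $g_j$ was filed, and $\check P_j$ their empirical law. Write $\|g\|_c^2=\hat P_cg^2$. Let $\mathcal P_c$ be the set of laws $P'$ such that, for all $j'<j$ with $t_j\ge1$,
$$|(P'-\check P_j)(g_j-g_{j'})|\le C_1\Big[\big(\|g_j-g_{j'}\|_c+\zeta\big)\sqrt{\iota/t_j}+H\iota/t_j\Big].\tag{3.4}$$
Then define
$$U_c=\max_{j\ge0}\ \max_{P'\in\mathcal P_c}\sqrt{n_c}\,(\hat P_c-P')g_j,$$
with $U_c=0$ if $\mathcal P_c$ is empty. Thus $U_c$ is an upper confidence bound on the largest error the cell has made on a filed function.

## 4 Guarantees for an Arbitrary Norm

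**Theorem 2.** Under Assumption 1, for every norm, every profile and every $J\in[1,D]$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\lesssim\iota^4\,\tau\sqrt{H^4SABK}+\iota^5HN^5.$$

**Rationale behind the rate.** The whole path of directions carries about $D$ bits of information on the estimation noise, once each scale is weighted by its squared amplitude. Making the interval $\beta_0$ fail uses about $D/(JB)$ of these bits, and an audit prevents their reuse. So there are about $JB$ alarms, or $J$ filings per row. Checking $J$ filed functions costs a factor $T$, because they differ only as much as the direction has moved.

**Corollary 3.** With a suitable profile and $J$:

1. For every norm on $\mathbb R^d$, $\tau\lesssim1+(\min\{d,N\}/B)^{1/4}$.
2. For $\ell_p^d$ with $1\le p\le2$, $\tau\lesssim1+(d^{2/p-1}/B)^{(2-p)/4}$.
3. For $\ell_p^d$ with $2\le p\le\infty$, $\tau\lesssim\sqrt{\log(3d)}$.

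**Computation.** The algorithm solves polynomially many matrix games, linear programs, linear maximizations over $\mathbb W$, and convex programs of the form (3.1)–(3.2). We assume these are solved exactly. For $\ell_p$ norms all regularizers are explicit.

## 5 Application to $\ell_p$ Norms: Near Optimal Rate

Let $\iota_0=\log(HSA)$. Define
$$\kappa_p=\Big(\frac{d^{2/p-1}}{B\iota_0}\Big)^{(2-p)/4}\quad(1\le p<2),\qquad \kappa_p=0\quad(p\ge2).$$

**Theorem 4.** There is an absolute constant $C$ with the following property. Suppose that $p\in[1,\infty]$, $A,B\ge2$, and
$$CB\iota_0\le d\le S/C,\qquad H\ge C\log S,\qquad K\ge N^{10}.$$
For every algorithm there are a game with rewards in the unit ball of $\ell_p^d$, a target satisfying Assumption 1, and an adversary such that
$$\mathrm{Reg}(K)\gtrsim(1+\kappa_p)\sqrt{H^3SABK}.$$
The adversary plays a Markov policy in each episode.

In this range, Theorems 2 and 4 differ by $\tilde O(\sqrt H)$. Take $p=1$, $d\asymp S$, $H\asymp\log S$ and constant $A,B$. Then the minimax regret over all norms is $\tilde\Theta(S^{3/4}\sqrt K)$.

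The construction runs in phases, each with a different good arm. Data from earlier phases would ordinarily identify that arm. However, the adversary chooses between two nearly equal continuation values at each of many states, and the agent never sees the one not chosen. The adversary can choose so that the visible values are independent of all earlier data. The agent must then search afresh in every phase.

## 6 Conclusion and Future Work

Approachability in an unknown Markov game can be learned at rate $K^{-1/2}$ in every norm, with a dimension factor of at most $d^{1/4}$. For $\ell_p$ with $p\le2$ and fixed action sets, the correct factor is $d^{(2-p)^2/(4p)}$.

Several points remain open. The bounds differ by $\sqrt H$, and the additive term in Theorem 2 is large. The lower bound covers $\ell_p$ norms in the stated range, and we do not know whether (2.2) is sharp for every norm. Our guarantee holds in expectation. Finally, the alarm relies on Assumption 1. A $\delta$-approachable target can be handled by enlarging it when $\delta$ is known, but we do not adapt to an unknown $\delta$ as Yu et al. do.

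## A Proofs for Section 3

**Proof of Lemma 1.** We first record a stability fact. Let $f$ be concave, let $w>0$, and let $\theta$ maximize $F=f-\frac{w\alpha_\ell}4\psi_\ell$ on $\Theta$. Then
$$F(\theta')+w|\theta'-\theta|_r\le F(\theta)+w\alpha_\ell/4\qquad\text{for all }\theta'\in\Theta.\tag{A.1}$$
This is clear if $|\theta'-\theta|_r\le\alpha_\ell/4$. Otherwise, take $\theta''$ on the segment $[\theta,\theta']$ with $|\theta''-\theta|_r=\alpha_\ell/4$. Comparing $F(\theta)$ with $F((\theta+\theta'')/2)$ gives $F(\theta'')\le F(\theta)-w\alpha_\ell/4$. Concavity along the segment then gives $F(\theta')\le F(\theta)-w|\theta'-\theta|_r$.

Let $\phi_\ell$ and $\Phi$ be the optimal values in (3.1) and (3.2), and let $\Xi=\Phi+\sum_\ell w_\ell\phi_\ell$. Initially $\Xi\le0$. Since $w_\ell\alpha_\ell m_\ell/4=\Lambda/2$, at all times
$$\Xi\ge\Big\|\mathbf Z-\sum_\ell w_\ell\mathbf v_\ell\Big\|+\sum_\ell w_\ell\|\mathbf v_\ell\|-\Lambda L-\frac N{2\eta}\ge\|\mathbf Z\|-\Lambda L-\frac N{2\eta}.$$

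*Effect of a message.* By (A.1), a message $(\ell,i,\sigma)$ increases $\Phi$ by at most $w_\ell(-\sigma\theta\cdot\mathbf r_i+\alpha_\ell/4)$. It increases $\phi_\ell$ by at most $\sigma u_\ell\cdot\mathbf r_i+\alpha_\ell/4$. So it lowers $\Xi$ by at least $w_\ell\alpha_\ell/2=\Lambda/m_\ell$.

*Effect of an episode.* We can write $\mathbf x^k-\mathbf y^k=\sum_i\lambda_i\mathbf r_i$, where at each step the coefficients are a difference of two probability vectors. Hence $\sum_i\lambda_i^2\le2H$. Because of its quadratic term, the objective in (3.2) at $\theta'$ lies below its maximum by at least $\frac1{2\eta}\sum_i((\theta'-\theta^k)\cdot\mathbf r_i)^2$. So the episode raises $\Xi$ by at most $\theta^k\cdot(\mathbf x^k-\mathbf y^k)+\eta H$.

Summing these changes proves the inequality, since $\eta HK+N/(2\eta)=\sqrt{2HNK}$. The same argument applies at every intermediate time. As $|\theta^k\cdot(\mathbf x^k-\mathbf y^k)|\le2H$ and $\Lambda\ge\sqrt{HNK}$, it gives $X\le2HK+L+2$. Finally, $m_\ell\le128NK^2$. ∎

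## B Proofs for Section 4

We may assume $K\ge N$, since the regret is at most $2HK$. No implicit constant in this appendix depends on $C_3$ until the last display of the proof of Theorem 2.

Generate the transitions of each row in advance on an independent i.i.d. tape. Let $\mathcal C$ be the set of all potential batches of size at most $K$, whether completed or not. They are independent, and $|\mathcal C|\le N(L+1)$. Define
$$\xi_c(g)=\sqrt{n_c}\,(\hat P_c-P_c)g.$$
When $g$ is a family of value functions and $c$ is at step $h$, we apply $\xi_c$ to $g_{h+1}$.

For a set $E$ of rows, let $V^E(\theta)$ be the value computed with the true transitions on $E$ and the floor value outside $E$. Backward induction shows that $V^E(\theta)$ is bounded by $H$, nondecreasing in $E$, and $H$-Lipschitz in $\theta$ for $|\cdot|_r$. It equals $V^\star(\theta)$ when $E$ contains all rows.

Let $E_k$ be the set of rows that have a cell at the start of episode $k$, and put $Y=1+X$.

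### B.1 Concentration

**Lemma 5 (Short words cannot bias many cells).** Consider the words of length at most a fixed polynomial in $N,K$, over an alphabet of size $5N$. Assign to each word $\omega$ a deterministic family of functions $g_\omega$ bounded by $\rho$. There is $\iota'\lesssim\iota$ such that, with probability at least $1-(2NK)^{-6}$, every word $\omega$ satisfies
$$\sum_{c\in\mathcal C}\Big(\max_{\omega'\text{ prefix of }\omega}|\xi_c(g_{\omega'})|-2\rho\sqrt{\iota'}\Big)_+^2\le4\rho^2(|\omega|+1)\iota'.$$

*Proof.* Fix $\omega$ of length $M$, and let $Z_c=\big(\max_{\omega'}\xi_c(g_{\omega'})^2/(4\rho^2)-\iota'\big)_+$. Each $\xi_c(g_{\omega'})$ is sub-Gaussian with variance proxy $\rho^2$. For suitable $\iota'\lesssim\iota$, therefore,
$$\mathbb Ee^{Z_c}\le1+\sqrt2(M+1)e^{-\iota'}\le1+1/|\mathcal C|.$$
By independence and Markov's inequality, $\sum_cZ_c>(M+1)\iota'$ has probability at most $e^{1-(M+1)\iota'}$. Take a union bound over the $(5N)^M$ words of each length, and use $(\sqrt x-\sqrt y)_+^2\le(x-y)_+$. ∎

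**Lemma 6 (Good event).** There is an event $G$ of probability at least $1-(NK)^{-2}$ on which:

- (a) $\|\hat P_c-P_c\|_1\le\beta_1/(H\sqrt{n_c})$ for all $c\in\mathcal C$.
- (b) $P_c\in\mathcal P_c$ for every current cell, at all times.
- (c) $\|V^k-V^{E_k}(\theta^k)\|_\infty\le\zeta$ for all $k$.
- (d) $\sum_c\big(\max_k|\xi_c(V^\star(\theta^k))|-\beta_0/2\big)_+^2\lesssim\iota^2H^2DY$.
- (e) The numbers $\chi_c=\max_k|\xi_c(V^k)|$ satisfy $\sum_c\chi_c^2\lesssim\iota^2H^2NY$.

*Proof.* Part (a) is the standard $\ell_1$ concentration of an empirical law.

For (b), a difference $g=g_j-g_{j'}$ is determined when $g_j$ is filed, and the unused part of the tape is independent of it. By (a),
$$P_cg^2\le\|g\|_c^2+4H\beta_1/\sqrt{n_0}\le\|g\|_c^2+\zeta^2.$$
Bernstein's inequality now gives (3.4) for $P'=P_c$, after a union bound over rows, pairs of episodes and sample sizes.

For (c), part (a) and backward induction bound the difference by $H(\beta_0+2\beta_1)/\sqrt{n_0}\le\zeta$.

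For (d) and (e), use the trackers at episode $k$ to write
$$V^E(\theta^k)=V^E(0)+\sum_{\ell=1}^L\big[V^E(u_\ell)-V^E(u_{\ell-1})\big]+\text{remainder}.\tag{B.1}$$
The remainder is at most $H/K$, so it contributes at most $2H$ to $|\xi_c|$. By (3.3), the $\ell$-th bracket is bounded by $3H\alpha_\ell$.

First let $E$ contain all rows, so that $V^E(0)=0$. The $\ell$-th bracket is a deterministic function of the word formed by the messages of levels $\ell-1$ and $\ell$ so far. Assign the zero function to words for which this bracket exceeds $3H\alpha_\ell$. The final word has length $M_\ell+M_{\ell-1}$.

Apply Lemma 5 at each level. The subtracted thresholds and the remainder sum to $O(H\sqrt\iota)\le\beta_0/2$. By Cauchy–Schwarz over the levels, the left side of (d) is at most a constant times
$$\iota^2H^2\sum_\ell\alpha_\ell^2(M_\ell+M_{\ell-1}+1)\lesssim\iota^2H^2DY.$$
Here we used $\alpha_\ell^2M_\ell\le DM_\ell/m_\ell$.

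For (e), take $E=E_k$, and insert a letter into each word whenever a row gets its first cell. This adds at most $N$ letters. The term $V^{E_k}(0)$ is bounded by $H$ and depends on these letters alone. The same argument gives
$$\sum_c\max_k\xi_c\big(V^{E_k}(\theta^k)\big)^2\lesssim\iota^2H^2(DY+N)+|\mathcal C|H^2\iota\lesssim\iota^2H^2NY.$$
By (a) and (c), replacing $V^{E_k}(\theta^k)$ by $V^k$ changes $\xi_c$ by at most $\beta_1\zeta/H\lesssim H\sqrt\iota$. ∎

### B.2 The Number of Alarms

**Lemma 7.** The number $F$ of alarms satisfies $\mathbb EF\lesssim\iota JB\,\mathbb EY$.

*Proof.* Define
$$e_c^k=\min\{\xi_c(V^k),\ \xi_c(V^\star(\theta^k))\}.$$
Let $o_c$ be the maximum of $0$ and the values $e_c^k$ over the episodes so far in which $c$ received a filing. The potential
$$\Pi=\sum_c(o_c-\beta_0/2)_+^2$$
never decreases.

Call an episode *regular* if (a) and (b) hold for all current cells at its start. This is determined by the past. In a regular episode $o_c\le\min\{\beta_1,U_c\}$, so the bonus of $c$ is at least $(\beta_0+o_c)/\sqrt{n_c}$.

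Suppose a regular episode $k$ has an alarm. Write $V^\star,Q^\star$ for the true values at $\theta^k$. By (2.1), $V^k_1(s_1)>V_1^\star(s_1)$. Let $h$ be the last step at which $V_h^k(s)>V_h^\star(s)$ for some $s$. Then $V^k_{h+1}\le V^\star_{h+1}$ everywhere.

Let $a$ be a best response to $\nu_h^k(s)$ in the matrix $Q^\star(h,s,\cdot,\cdot)$. The strategy $\nu_h^k(s)$ guarantees $V_h^k(s)$ in the matrix $Q^k$, so
$$\sum_b\nu_h^k(b\mid s)\,(Q^k-Q^\star)(h,s,a,b)>0.$$
Rows at the floor contribute at most zero. For an active row with cell $c$, the inequality $V^k_{h+1}\le V^\star_{h+1}$ can be applied to either term to give
$$\hat P_cV^k_{h+1}-P_cV^\star_{h+1}\le e_c^k/\sqrt{n_c}.$$
Hence $Q^k-Q^\star\le(e_c^k-o_c-\beta_0)/\sqrt{n_c}$ on that row.

It follows that $e_c^k-o_c$ has mean greater than $\beta_0$ under the audit's sampling law at $(h,s,a)$. A filing at $c$ raises $\Pi$ by at least $(e_c^k-o_c-\beta_0/2)_+^2$. By Jensen's inequality, each regular alarm raises $\Pi$ by at least $\beta_0^2/4$ in conditional expectation.

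On $G$, all episodes are regular, and (d) gives $\Pi\lesssim\iota^2H^2DY$. Off $G$, we have $\Pi\le4H^2K|\mathcal C|$ and $F\le K$. Therefore
$$\mathbb EF\lesssim1+\iota^2H^2D\,\mathbb EY/\beta_0^2\lesssim\iota JB\,\mathbb EY.\qquad∎$$

### B.3 The Cost of the Audits

Let $J_c$ be the total number of filings at $c$. Define the squared variation of its list by
$$\mathcal V_c=\max_{0\le j_0<j_1<\cdots\le J_c}\ \sum_t\|g_{j_{t+1}}-g_{j_t}\|_c^2.$$

**Lemma 8.** On $G$, $\ \mathcal V_c+J_c\zeta^2\lesssim\iota^2H^2T^2(Y+J_c/J)$.

*Proof.* An increment starting from $g_0$ contributes at most $H^2$. Fix a subsequence of the filings, indexed by $t$, and a next state $s'$. Let $z_t^\ell$ be $V^E_{h+1}(u_\ell)(s')$ at filing $t$, where $E$ is the set of rows that have a cell then. Put $k_\ell=\min\{J_c,M_\ell+M_{\ell-1}\}$.

Along the subsequence, $u_\ell-u_{\ell-1}$ changes at most $k_\ell$ times, each time by at most $6\alpha_\ell$. So the total movement of $u_\ell$ is at most $6\sum_{1\le\ell'\le\ell}\alpha_{\ell'}k_{\ell'}$.

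Enlarging $E$ can only raise $z^\ell_t$. Its total decrease is therefore at most $H$ times that movement. Since it is bounded by $H$,
$$\sum_t|z^\ell_{t+1}-z^\ell_t|\le2H+12H\sum_{1\le\ell'\le\ell}\alpha_{\ell'}k_{\ell'}.$$

Also $|z_t^\ell-z_t^{\ell-1}|\le3H\alpha_\ell$. So the squared increments of $z^\ell-z^{\ell-1}$ sum to at most a constant times
$$H^2\alpha_\ell\Big(1+\sum_{1\le\ell'\le\ell}\alpha_{\ell'}k_{\ell'}\Big).$$
Summing over $\ell$ gives $O\big(H^2(1+\sum_\ell\alpha_\ell^2k_\ell)\big)$. The sequence $z^0$ is monotone and contributes at most $4H^2$.

By (B.1) and (c), each filed value is within $2\zeta$ of $z_t^L$. Apply Cauchy–Schwarz over the levels, and average over $s'\sim\hat P_c$. This gives
$$\mathcal V_c\lesssim\iota H^2\Big(1+\sum_\ell\alpha_\ell^2\min\{J_c,M_\ell\}\Big)+J_c\zeta^2.$$
To finish, use
$$\min\{J_c,M_\ell\}\le(J_c/J+M_\ell/m_\ell)\min\{J,m_\ell\},$$
together with $T\ge1$ and $\zeta^2\le32H^2/J$. ∎

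Define the *width* of a current cell as $\max_j\max_{P'\in\mathcal P_c}|(P'-P_c)g_j|$, evaluated when the planner runs.

**Lemma 9.** On $G$, the sum of the widths of $c$, over the visits to its row while it is current, is at most a constant times
$$\iota^{3/2}\sqrt{n_c(\mathcal V_c+J_c\zeta^2)}+\iota^3HJ_c.$$

*Proof.* We use chaining. Let $\delta_\ell=H2^{-\ell}$, and let $\ell_*\lesssim\iota$ be the first level with $\delta_{\ell_*}\le\zeta$.

At a level $\ell<\ell_*$, choose *anchors* greedily. Index $0$ is an anchor, and $j$ is an anchor if $g_j$ is farther than $\delta_\ell$ in $\|\cdot\|_c$ from the previous anchor's function. At level $\ell_*$, every index is an anchor. At level $0$, only index $0$ is one.

Let $N_\ell$ count the nonzero anchors of levels $\ell-1$ and $\ell$. By construction,
$$\delta_\ell^2N_\ell\lesssim\mathcal V_c+J_c\zeta^2.$$

Let $j(\ell)$ be the last level-$\ell$ anchor that is at most $j$. Then
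$$g_j=\sum_{\ell=1}^{\ell_*}\big(g_{j(\ell)}-g_{j(\ell-1)}\big),$$
and the $\ell$-th link has norm at most $3\delta_\ell$.

At a given visit, let $t^{(\ell)}$ be the number of samples since the latest nonzero anchor of level $\ell-1$ or $\ell$ was filed. If there is no such anchor yet, all level-$\ell$ links vanish. Otherwise every nonzero level-$\ell$ link has at least $t^{(\ell)}$ samples in (3.4). Both $P'$ and $P_c$ satisfy (3.4), and $\zeta\le2\delta_\ell$. So their discrepancy on the link is at most a constant times
$$\delta_\ell\sqrt{\frac{\iota}{t^{(\ell)}+1}}+\frac{H\iota}{t^{(\ell)}+1}.$$
This also holds trivially when $t^{(\ell)}=0$.

The cell is current for at most $2n_c$ visits, and $t^{(\ell)}$ restarts at most $N_\ell$ times. Summing over the visits gives $O(\delta_\ell\sqrt{\iota n_cN_\ell}+H\iota^2N_\ell)$. Now sum over $\ell$ and use $N_\ell\le2J_c$. ∎

### B.4 Proofs of Theorem 2 and Corollary 3

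**Proof of Theorem 2.** Let $i_h^k$ be the row visited at step $h$ of episode $k$. Against any action of the adversary, $\mu^k$ holds the conditional mean of $Q^k(i_h^k)$ to at most $V_h^k(s_h^k)$. Also $V_1^k(s_1)\le\theta^k\cdot\mathbf y^k$ unless there is an alarm. Telescoping within each episode gives
$$\mathbb E\sum_k\theta^k\cdot(\mathbf x^k-\mathbf y^k)\le2H\,\mathbb EF+\mathbb E\sum_{k,h}\Delta_h^k,$$
where
$$\Delta_h^k=\theta^k\cdot\mathbf r_{i_h^k}+P_{i_h^k}V^k_{h+1}-Q^k(i_h^k)\le2H.$$

The complement of $G$ contributes $O(1)$. Visits to rows without a cell contribute at most $2HNn_0\lesssim\iota HN^5$.

On $G$, a visit with current cell $c$ has $U_c\le\chi_c+\sqrt{n_c}\cdot\text{width}$. Therefore
$$\Delta_h^k\le\frac{\beta_0+2\chi_c}{\sqrt{n_c}}+\text{width}.$$
The completed cells satisfy $\sum_cn_c\le HK$. By Cauchy–Schwarz and (e), the first terms sum to at most a constant times
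$$\sqrt{HK}\big(\beta_0\sqrt{N\iota}+\iota H\sqrt{NY}\big)\lesssim\iota\tau H\sqrt{HNKY}.$$

For the widths, put $Y'=Y+F/(\iota JB)\ge1$. An alarm causes at most $N/B$ filings, so $\sum_cJ_c\le\iota NJY'$. Lemma 8 gives
$$\sum_c(\mathcal V_c+J_c\zeta^2)\lesssim\iota^3H^2T^2NY'.$$
By Lemma 9 and Cauchy–Schwarz, the widths sum to at most a constant times
$$\iota^3TH\sqrt{HNKY'}+\iota^4HNJY'.$$

Lemma 7 gives $\mathbb EY'\lesssim\mathbb EY$. Also $H\sqrt{HNK}=\sqrt{H^4SABK}$ and $J\le32N$. Hence, for $C_3$ large enough,
$$\mathbb E\sum_k\theta^k\cdot(\mathbf x^k-\mathbf y^k)\le\Lambda(1+\mathbb EX).$$

Insert this into Lemma 1. The terms $\Lambda\,\mathbb EX$ cancel. Since $\frac1K\sum_k\mathbf y^k\in\mathbb W$,
$$\mathrm{Reg}(K)\le\Lambda(L+1)+\sqrt{2HNK}.\qquad∎$$

**Proof of Corollary 3.**

1. John's theorem gives a Euclidean norm with $\|\theta\|_*\le\|\theta\|_E\le\sqrt d\,\|\theta\|_*$. Taking $\psi_\alpha=32\|\theta\|_E^2/\alpha^2$ gives $D\le32\min\{d,N\}$. Use $T^2\le J$ and $J=\max\{1,\sqrt{D/B}\}$.

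2. The case $p=1$ is part 1. Otherwise let $q\ge2$ be conjugate to $p$. Taking $\psi_\alpha=32\|\theta\|_2^2/\alpha^2$ gives $D\le32d^{2/p-1}$. Clarkson's inequality,
$$\|\theta\|_q^q+\|\theta'\|_q^q-2\Big\|\frac{\theta+\theta'}2\Big\|_q^q\ge2\Big\|\frac{\theta-\theta'}2\Big\|_q^q,$$
gives the further profile $(8/\alpha)^q$. Use the minimum of the profiles. Since $\min\{J,m\}\le J^{1-2/q}m^{2/q}$, we get $T\le8J^{1/p-1/2}$. Take $J=\max\{1,(D/B)^{p/2}\}$.

3. Let $q'=\max\{q,1+1/\log(3d)\}\le2$, so that $\|\theta\|_q/e\le\|\theta\|_{q'}\le\|\theta\|_q$. Ball, Carlen and Lieb (1994) show that
$$\|\theta\|_{q'}^2+\|\theta'\|_{q'}^2-2\Big\|\frac{\theta+\theta'}2\Big\|_{q'}^2\ge\frac{q'-1}2\|\theta-\theta'\|_{q'}^2.$$
So $D\lesssim\log(3d)$, and we take $J=1$. ∎

## C Proofs for Section 5

### C.1 The Hard Games

Let $q$ be conjugate to $p$. Choose a large constant $C'$, then a small constant $c'$, and finally the constant $C$ of Theorem 4. Put
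$$J=\max\Big\{1,\Big\lfloor\Big(\frac{c'd^{2/p-1}}{B\iota_0}\Big)^{p/2}\Big\rfloor\Big\}\quad\text{if }p<2,\qquad J=1\quad\text{if }p\ge2,$$
$$\gamma=J^{-1/q},\qquad \alpha=d^{-1/q}\le\gamma,\qquad R=\lceil8\gamma/\alpha\rceil,\qquad n=\big\lceil C'\iota_0\big(1+(J-1)R^2\big)\big\rceil.$$

A *phase* is a pair $e=(j,b)\in[J]\times[B]$. Order the $E=JB$ phases lexicographically.

We have $En\le d/4$. For $J=1$ this follows from $d\ge CB\iota_0$. For $J\ge2$ it follows from
$$En\lesssim C'B\iota_0J^{2/p}d^{2/q}\le C'c'd.$$
We can therefore reserve the following coordinates of $\mathbb R^d$:

- coordinate $0$;
- a *coarse chain* of $J$ flags, of amplitude $\gamma$;
- a *fine chain* of $E$ flags, of amplitude $\alpha$;
- one *selector* for each $(e,s)$ with $s\in[n]$, of amplitude $\alpha$.

Let $\Theta_0$ be the box in which $\theta_0=1$, every other reserved coordinate is bounded by its amplitude, and the rest vanish. Then $\|\theta\|_q\le3$ on $\Theta_0$. Write $\mathbf u_t$ for the standard basis vectors.

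Each episode reaches an absorbing state within $H/2$ steps. That state has a *label* $\mathbf v$ with $\|\mathbf v\|_p\le2$, and it pays $\mathbf v/2$ at each of the last $\lfloor H/2\rfloor$ steps. There are no other rewards. So the return is $H'\mathbf v$, where $H'=\lfloor H/2\rfloor/2$. We compute all values in units of labels.

An episode has four stages.

1. **Arm.** The agent descends a binary tree to one of $\lfloor S/8\rfloor$ states. During a window of $\Theta(H)$ steps, one action waits and each other action *pulls an arm*. At the window's last step, waiting duplicates another action. An arm is a triple of state, step and action, so there are $m\asymp HSA$ arms. If arm $i$ is pulled while the adversary plays $b$, the next state is the *hub* $(b,s,\sigma)$ with probability
$$\frac{1+\sigma\varepsilon f_{b,i}(s)}{2n},\qquad s\in[n],\ \sigma=\pm1.$$
The signs $f_{b,i}(s)$ are unknown.

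2. **Selection.** The adversary descends a binary tree to choose $j\in[J]$ and $\lambda=\pm1$. This leads to the *leaf* $(e,s,\sigma,\lambda)$, where $e=(j,b)$.

3. **Leaf.** Each of the following occurs with probability $1/3$.
   - The label is $\pm\frac\gamma4\mathbf u_0$, with a random sign of mean $-\sigma z_{e,s,\lambda}/R$. The integers $z_{e,s,\lambda}\in[-R,R]$ are unknown and satisfy $|z_{e,s,+}-z_{e,s,-}|=1$.
   - The label is $\lambda\mathbf u_{(e,s)}-\alpha\mathbf u_0$.
   - The challenge for $e$ begins.

4. **Challenge.** The agent picks a chain. Let $\rho$ be its amplitude, and let $t$ be position $j$ in the coarse chain or position $e$ in the fine chain. The agent then has two kinds of move.
   - It names a flag $t'\le t$. The adversary picks the sign in the label $\pm\mathbf u_{t'}-\rho\mathbf u_0$.
   - If flag $t+1$ exists, it *bets*, by picking the sign in the label $\pm\mathbf u_{t+1}$.

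Naming a flag needs only $O(E)$ shared states and $O(\log E)$ binary moves. From position $t$, the agent either enters the binary tree of the largest dyadic interval ending at $t$, or moves to the position preceding that interval. Stages 2–4 thus use $O(d)$ states and $O(\log d)$ steps. Unused actions duplicate used ones, and the game fits within the given sizes.

Set $K'=\lceil K/E\rceil$ and $\varepsilon=10^{-2}\sqrt{m/K'}$. Since $K\ge N^{10}$, we have $\varepsilon\le\alpha/20$, and $\varepsilon R\iota_0$ is as small a constant as we need. The target is
$$\mathbb W=H'\cdot\big\{\mathbf v:\ \theta\cdot\mathbf v\le-\varepsilon\gamma/96\ \text{ for all }\theta\in\Theta_0\big\}.$$
Neither the rewards nor the target depend on $f$ or $z$.

**Lemma 10 (Approachability).** Suppose each phase $e=(j,b)$ has an arm $i_e$ with
$$\frac1n\sum_s\min_\lambda\frac{f_{b,i_e}(s)\,z_{e,s,\lambda}}R\ge\frac18.\tag{C.1}$$
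Then Assumption 1 holds.

*Proof.* Fix $\theta\in\Theta_0$. Position $t$ of a chain has value
$$\min\Big\{\min_{t'\le t}|\theta_{t'}|-\rho,\ -|\theta_{t+1}|\Big\}\le0,$$
with the second entry omitted at the last position. The values of two positions $t<t''$ sum to at most $-|\theta_{t+1}|+|\theta_{t+1}|-\rho=-\rho$.

Let $\Gamma_e\in[-1,0]$ be the value of the challenge for $e$. For distinct phases, $\Gamma_e+\Gamma_{e'}\le-\alpha$. If their first coordinates differ, $\Gamma_e+\Gamma_{e'}\le-\gamma$. Let $e^*$ maximize $\Gamma_e$, so that $\Gamma_e\le-\alpha/2$ for all $e\ne e^*$.

Three times the value of a leaf equals
$$-\frac{\sigma\gamma z_{e,s,\lambda}}{4R}+\big(\lambda\theta_{(e,s)}-\alpha\big)+\Gamma_e.$$
This lies in $[-4,4]$, and its last two terms are nonpositive.

Let the agent pull $i_{e^*}$, and let the adversary play any $b$. For each $s$, compare the adversary's choices at the hubs $(b,s,+)$ and $(b,s,-)$. The unweighted mean of the two tripled values is at most:

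- $\gamma/4-\gamma/2$, if the choices have different $j$;
- $\gamma/(8R)-\alpha$, if they have the same $j$ and different $\lambda$;
- $-\alpha/2$, if they agree and their phase is not $e^*$.

Each of these is at most $-\alpha/4$. So in these cases the mean weighted by $(1+\sigma\varepsilon f_{b,i_{e^*}}(s))/2$ is at most $-\alpha/4+4\varepsilon\le-\varepsilon\gamma/4$.

In the remaining case both choices are $(e^*,\lambda)$, and the weighted mean is at most
$$-\frac{\varepsilon\gamma}4\cdot\frac{f_{b,i_{e^*}}(s)\,z_{e^*,s,\lambda}}R.$$
Average over $s$ and use (C.1). The scalar game has value at most $-\varepsilon\gamma/96$.

Finally, fix a Markov policy $\nu$. The set of returns $\mathbf V^{\mu,\nu}$ is compact and convex, and so is $\Theta_0$. The minimax theorem gives one $\mu$ that meets the bound for all $\theta\in\Theta_0$. ∎

### C.2 The Prior and the Adversary

Draw the signs $f_{b,i}(s)$ and the arms $i_e$ independently and uniformly. Given them, draw independent *midpoints* $y_{e,s}\in\{-R+\frac12,\dots,R-\frac12\}$ with probabilities
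$$\frac{1+f_{b,i_e}(s)\,y/R}{2R}.$$
Assign the two values $y_{e,s}\pm\frac12$ to $z_{e,s,+}$ and $z_{e,s,-}$ by a fair coin. Call all these variables the *instance*.

For a fixed phase, the variables $f_{b,i_e}(s)y_{e,s}/R$ are independent. They lie in $[-1,1]$ and have mean $(4R^2-1)/(12R^2)\ge0.33$. Condition (C.1) holds if their average is at least $3/16$, since $1/(2R)\le1/16$. By Hoeffding's inequality and $n\ge C'\iota_0$, it holds for all phases with probability at least $0.99$.

**Lemma 11 (Hiding by rounding).** There is a symmetric law $\varrho$ on $\{-R,\dots,R\}$ with the following property. Let $|\omega|\le1/(4R)$, and let a midpoint $y$ have law $(1+\omega y/R)/(2R)$. Then $y$ can be randomly rounded to $y\pm\frac12$ so that the result has law $\varrho$.

*Proof.* Let $\Sigma(y)=\sum_{y'>y}y'/R\in[0,R/2]$. Round up with probability
$$\frac{\frac12-\omega\Sigma(y)}{1+\omega y/R}\in[0,1].$$
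The result exceeds a given half-integer $y$ with probability
$$\frac{\#\{y'>y\}+\omega\Sigma(y)+\frac12-\omega\Sigma(y)}{2R}.$$
This does not depend on $\omega$, and at $\omega=0$ the law is symmetric. ∎

The adversary divides the $K$ episodes among the phases, in order, with at most $K'$ episodes each. It privately draws an independent fair sign for each flag.

At the start of phase $e=(j,b)$, let $\Delta_i(s)$ be the number of earlier transitions from arm $i$ to hub $(b,s,+)$, minus the number to $(b,s,-)$. Put
$$\omega_i(s)=\tanh\big(\Delta_i(s)\,\mathrm{artanh}\,\varepsilon\big).$$
Call arm $i$ *quiet* if it differs from $i_{(j',b)}$ for all $j'<j$, and $|\omega_i(s)|\le1/(4R)$ for all $s$.

If $i_e$ is quiet, the adversary rounds each $y_{e,s}$ independently by Lemma 11, with $\omega=\omega_{i_e}(s)$. Otherwise it rounds up. Let $z(s)$ be the rounded value, and let $\lambda_{e,s}$ be the sign with $z_{e,s,\lambda_{e,s}}=z(s)$.

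Throughout the phase, the adversary plays $b$, selects $(j,\lambda_{e,s})$ at both hubs $(b,s,\pm)$, and answers each challenge with the named flag's sign.

Define the *score* of arm $i$ in this phase as
$$\frac1n\sum_sf_{b,i}(s)z(s)/R\in[-1,1].$$

**Lemma 12.** In each phase, the expected average score of the pulled arms is at most $1/16$.

*Proof.* Condition on the following information $\mathcal G$:

- the history before the phase, the agent's random seed and the flag signs;
- for each earlier phase $e'=(j',b')$, the arm $i_{e'}$, the vector $f_{b',i_{e'}}$, the leaf parameters and the rounding.

The remaining signs enter the likelihood of $\mathcal G$ only through the arm transitions. So, given $\mathcal G$, they are independent, and $f_{b,i}(s)$ has mean $\omega_i(s)$. The arm $i_e$ is uniform and independent of $\mathcal G$ and $f$.

*Step 1: most arms are quiet.* At most $J\le m/200$ arms are excluded for having been good earlier. At most $m/200$ arms were pulled against $b$ more than $t_0=200(J-1)K'/m$ times. Note that $t_0\varepsilon^2\le J-1$.

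Fix an arm $i$ and consider the first $t_0$ samples on its tape. The increments of $\Delta_i(s)$ have mean $\pm\varepsilon/n$ and second moment $1/n$. Apply the maximal Bernstein inequality and a union bound over $s$. With probability at least $1-1/200$, throughout these samples and for every $s$,
$$|\Delta_i(s)|\lesssim t_0\varepsilon/n+\sqrt{t_0\iota_0/n}+\iota_0.$$
On this event,
$$|\omega_i(s)|\le2\varepsilon|\Delta_i(s)|\lesssim\frac{J-1}n+\sqrt{\frac{(J-1)\iota_0}n}+\varepsilon\iota_0.$$
For large $C'$ this gives $|\omega_i(s)|\le1/(4R)$. Hence $i_e$ fails to be quiet with probability at most $1/50$.

*Step 2: the other arms score little.* For a quiet arm $i$, let $\mathbb P_i$ be the law given $\mathcal G$ and $i_e=i$. Under $\mathbb P_i$, the midpoints are independent with laws $(1+\omega_i(s)y/R)/(2R)$. By Lemma 11, $z$ has law $\varrho^{\otimes n}$, and it is independent of $(f_{b,i'})_{i'\ne i}$. The signs $\lambda_{e,s}$ are fair and independent of $z$ and $f$.

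Given $f_{b,i'}$, the score of an arm $i'\ne i$ is therefore an average of $n$ independent centered variables in $[-1,1]$. The largest absolute score of these arms has mean at most $\sqrt{2\log(2m)/n}\le1/100$.

*Step 3: the good arm is rarely pulled.* Let $\mathbb P_0$ be the law, given $\mathcal G$, in which $z\sim\varrho^{\otimes n}$ and the fair signs $\lambda_{e,s}$ are independent of each other and of all of $f$.

The play in this phase depends on the instance only through $z$, $\lambda$ and $f$, because unselected leaves are never visited. The triple $(z,\lambda,(f_{b,i'})_{i'\ne i})$ has the same law under $\mathbb P_0$ and $\mathbb P_i$. Couple the two laws so that only $f_{b,i}$ differs.

Each pull of $i$ then contributes KL divergence at most $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. Let $\pi_i$ be the fraction of the phase spent on arm $i$. By the chain rule and joint convexity of KL divergence, the laws of the play satisfy
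$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le3\varepsilon^2K'\,\mathbb E_0\pi_i.$$
Pinsker's inequality, Jensen's inequality and $\sum_i\pi_i=1$ give
$$\frac1m\sum_{i\text{ quiet}}\mathbb E_i\pi_i\le\frac1m+\sqrt{\frac{3\varepsilon^2K'}{2m}}\le\frac1{50}.$$

The three steps bound the expected average score by $\frac1{50}+\frac1{100}+\frac1{50}<\frac1{16}$. ∎

### C.3 Proof of Theorem 4

Scores lie in $[-1,1]$, and (C.1) holds with probability at least $0.99$. By Lemma 12, some instance satisfying (C.1) has expected average score at most
$$\frac{1/16+0.01}{0.99}<\frac18-\frac1{20}.$$
Fix this instance and its adversary. Assumption 1 holds by Lemma 10.

Define a random $\theta^*\in\Theta_0$ as follows. Each flag is its amplitude times its sign, and selector $(e,s)$ is $\alpha\lambda_{e,s}$.

The selector labels and the answered challenges that occur in play are orthogonal to $\theta^*$. A bet has mean zero against $\theta^*$, because the next flag's sign has not yet influenced the play. The remaining labels contribute $-\varepsilon\gamma/12$ times the expected score. So the average label $\bar{\mathbf v}$ satisfies
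$$\mathbb E\big[\theta^*\cdot\bar{\mathbf v}\big]+\frac{\varepsilon\gamma}{96}\ge\frac{\varepsilon\gamma}{12}\cdot\frac1{20}.$$

Since $\|\theta^*\|_q\le3$, the distance from $H'\bar{\mathbf v}$ to $\mathbb W$ is at least $\frac{H'}3\big(\theta^*\cdot\bar{\mathbf v}+\frac{\varepsilon\gamma}{96}\big)$. Therefore
$$\mathrm{Reg}(K)\gtrsim KH\varepsilon\gamma\gtrsim H\gamma\sqrt{mJBK}\gtrsim J^{1/p-1/2}\sqrt{H^3SABK}.$$
By the choice of $J$, we have $J^{1/p-1/2}\gtrsim1+\kappa_p$. ∎
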